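# THE PRICE OF BLOCK MULTIPLIERS IN NEURAL NETWORK CERTIFICATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block multipliers connect diagonal gain certificates with the vertex reference, which needs $2^m$ matrix inequalities for $m$ neurons. The existing hierarchy theorem shows that merging blocks never hurts and that a single block is lossless, but it gives no rate in between. We determine the rate. Let $r$ be the dimension through which the neurons communicate with the rest of the model. If blocks may overlap, blocks of $b$ neurons certify everything that the reference strictly certifies on slope intervals widened by the factor $\min\{\pi/2,\,1+O(\sqrt{r/b})\}$, whatever the number of neurons. For one hidden layer, this factor bounds the ratio of certified gains. Both terms are sharp: in high dimension, accuracy $1+\varepsilon$ requires blocks of size $\Theta(r/\varepsilon^2)$. Overlap is necessary. A partition into two halves can lose a factor arbitrarily close to $\pi/2$, and in a fixed dimension so can every partition into blocks of size $o(m)$.

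## 1 Introduction

Semidefinite gain certificates such as LipSDP (Fazlyab et al., 2019) attach one multiplier to each neuron. Anonymous (2026) compares them with the best certificate that has quadratic storage and treats slopes as independent. That *reference* is given by one linear matrix inequality (LMI) for each vertex of the slope box. Theorem 5 of the same paper joins the two by a hierarchy indexed by partitions of the neurons. Every level is sound, coarser partitions are at least as good, and the one-block level equals the reference under strict quadratic stability.

That theorem guarantees no improvement before the top level, which costs as much as the reference. In the accompanying experiments, pairs close half of the gap less often as systems grow. The effect of larger blocks and the choice of blocks are left as open questions.

We answer them in the worst case. The *price* of a family of blocks is its certified gain divided by the reference gain. For partitions the answer is negative. Once a neuron may belong to several blocks, the price is governed by the ratio of the block size $b$ to an interface dimension $r$, which is at most twice the state dimension plus the output dimension.

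Table 1: Worst-case prices for one hidden layer.

| blocks | price | result |
|---|---|---|
| overlapping, size $b$ | at most $\min\{\pi/2,1+O(\sqrt{r/b})\}$ | Theorem 1 |
| overlapping, $r\lesssim b\lesssim r^{4/3}$ | $1+\Theta(\sqrt{r/b})$ | Theorem 4(i) |
| overlapping, $b=o(r)$ | $\pi/2-o(1)$ | Theorem 4(ii) |
| two prescribed disjoint halves | $\pi/2$ | Theorem 5(i) |
| best partition with $b=o(m)$ | $\pi/2-\varepsilon$, with $r$ depending only on $\varepsilon$ | Theorem 5(ii) |

**Contributions and significance.**

- *A rate for the hierarchy* (§4). Blocks of size $O(r/\varepsilon^2)$ match the reference up to a widening of the slopes by $1+\varepsilon$. The bound has no logarithmic factor and does not depend on $m$.
- *A selection rule* (§4.1). For one hidden layer, one small semidefinite program (SDP) and a random shuffle produce $\lceil 2m/b\rceil$ blocks that attain this rate up to a factor $\sqrt{\log 2r}$.
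- *Matching lower bounds* (§5). They hold even when all blocks of size $b$ are used together.
- *A barrier for partitions* (§6). Disjoint blocks admit no such rate, however they are chosen.

## 2 Related work

**The two ends of the hierarchy.** Losslessness of one block comes from the full-block S-procedure (Scherer, 2001; Anonymous, 2026). At the diagonal end, the factor $\pi/2$ is the rank-two case of the matrix cube theorem of Ben-Tal & Nemirovski (2002), applied to uncertain matrix norms by Juditsky et al. (2021). For scalar outputs, Wang et al. (2022) obtain $\sqrt{\pi/2}$ for LipSDP. The upper bound $\pi/2$ is therefore not new, and we reprove it only because its argument is needed later.

**Intermediate relaxations.** Chen & Lall (2006) give a polynomial hierarchy for the matrix cube that is exact at degree $2m$. Sums of cones supported on overlapping index sets appear in factor-width relaxations (Sootla et al., 2019). We know of no earlier bound on block multipliers that tends to one uniformly in $m$.

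**Sparsification and discrepancy.** Our proof splits a sum $\sum_j|\ell_j\ell_j'|$ of products of linear forms into sparse sums. Reis & Rothvoss (2026) construct $\ell_1$ sparsifiers of linear size. Applied to the products, their theorem keeps $O(r^2/\varepsilon^2)$ terms, and the example $\sum_{i,l}|y_ix_l|$ shows that a multiplicative sparsifier can need order $r^2$ terms. We reach $O(r/\varepsilon^2)$ by measuring errors against quadratic majorants.

We borrow repeated support reduction from Reis & Rothvoss (2020; 2026) and the projection argument from Rothvoss (2017). Lemma 6 is a trace variant of the matrix small-ball theorem of Akbas & Sra (2026) and uses their idea of a determinant weight. Its proof also draws on capacity induction (Gurvits, 2008) and on directional convexity as used by Reis & Rothvoss (2026).

**Gap examples.** Theorem 4(ii) adapts the Gaussian example for the little Grothendieck inequality (see Pisier, 2012). Theorem 5 combines the distinction between concentrated and spread vectors of Briët et al. (2017) with random coset hashing (Gopalan et al., 2011).

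## 3 Preliminaries and problem statement

**Notation.** We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the trace norm. Quadratic forms are identified with their symmetric matrices. Inequalities between functions hold pointwise.

**The model.** As in Anonymous (2026), consider

$$x^+=Ax+Bf(C^\top x)+Ew,\qquad y=C_yx+D_yf(C^\top x)+D_ww. \tag{1}$$

The $j$-th of the $m$ components of $f$ has slopes in $[\kappa_j-\rho_j,\kappa_j+\rho_j]$, where $\rho_j>0$. Put $K_0=\operatorname{diag}(\kappa_j)$ and

$$\mathfrak B_t=\{\operatorname{diag}(k):|k_j-\kappa_j|\le t\rho_j\}.$$

Thus $\mathfrak B_1$ is the slope box. The *interface dimension*, assumed positive, is

$$r=\operatorname{rank}C+\operatorname{rank}[B;D_y].$$

**The reference.** For $P\succeq0$ and $g\ge0$, define the form

$$\mathcal F(P,g)=\Delta x^{+\top}P\Delta x^+-\Delta x^\top P\Delta x+|\Delta y|^2-g|\Delta w|^2$$

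in the increments $(\Delta x,\Delta f,\Delta w)$. Write $\Delta\sigma=C^\top\Delta x$, and let $\mathcal N_K(P,g)$ be the form in $(\Delta x,\Delta w)$ obtained by setting $\Delta f=K\Delta\sigma$.

Let $\gamma_{\rm vx}(t)$ be the infimum of $\sqrt g$ over pairs with $\mathcal N_K(P,g)\preceq0$ at every vertex of $\mathfrak B_t$. The reference is $\gamma_{\rm vx}=\gamma_{\rm vx}(1)$. The system is *quadratically stable on $\mathfrak B_t$* if some $P_s\succ0$ satisfies $A_K^\top P_sA_K\prec P_s$ at these vertices, where $A_K=A+BKC^\top$.

**Block multipliers.** A *block* is a set $S$ of neurons. A quadratic form $\Pi_S(\Delta f_S,\Delta\sigma_S)$ is *admissible* if it is concave in $\Delta f_S$ and nonnegative on $\Delta f_S=K_S\Delta\sigma_S$ for every vertex $K$ of $\mathfrak B_1$. Concavity extends this nonnegativity to the whole box. For a family $\mathcal C$ of blocks, let $\gamma(\mathcal C)$ be the infimum of $\sqrt g$ subject to

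$$\mathcal F(P,g)+\sum_{S\in\mathcal C}\Pi_S\le0,\qquad P\succeq0,\quad \Pi_S\text{ admissible}. \tag{2}$$

When $\mathcal C$ is a partition, this is the hierarchy of Anonymous (2026). Overlap preserves soundness, because each $\Pi_S$ is separately nonnegative on valid increments. Hence $\gamma(\mathcal C)\ge\gamma_{\rm vx}$.

Let $\gamma_b$ be the value for the family of all blocks with at most $b$ neurons. By the S-lemma, an admissible singleton form dominates a diagonal multiplier, so $\gamma_1$ is the diagonal value.

**One hidden layer.** A network with input weights $W_0$ and output weights $W_1$ corresponds to $E=I$, $C=W_0^\top$, $D_y=W_1$, with all other matrices zero. Biases play no role. The choice $P=gI$ is optimal, so (2) becomes

$$|W_1\Delta f|^2-g|\Delta x|^2+\sum_S\Pi_S\le0. \tag{3}$$

Here $\gamma_{\rm vx}(t)=\max_{K\in\mathfrak B_t}\|W_1KW_0\|$ and $r=\operatorname{rank}W_0+\operatorname{rank}W_1$.

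**Problem statement.** We ask how large $b$ must be for $\gamma_b$ to approach $\gamma_{\rm vx}$, and whether a partition with the same block size can do as well.

## 4 A convergence rate for overlapping blocks

**Theorem 1 (Quantitative hierarchy).** *There is an absolute constant $C_0$ such that, for every system (1) and every integer $b\ge1$, the following hold with*

$$\theta=\theta(r,b)=\min\Big\{\frac\pi2,\ 1+C_0\sqrt{\frac rb}\Big\}.$$

*(i) (Certificates) Suppose $P\succeq0$ and $\mathcal N_K(P,g)\prec0$ at every vertex of $\mathfrak B_\theta$. Then the same $(P,g)$ satisfies (2) for a family of at most $m+r^2$ blocks, each with at most $b$ neurons.*

*(ii) (Gains) If the system is quadratically stable on $\mathfrak B_\theta$, then $\gamma_{\rm vx}\le\gamma_b\le\gamma_{\rm vx}(\theta)$.*

*(iii) (One hidden layer) For every one-hidden-layer network, $\gamma_b\le\theta\,\gamma_{\rm vx}$.*

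*If $b\ge m$, all three statements hold with $\theta=1$.*

The last sentence recovers Theorem 5(iv) of Anonymous (2026). The new content is that blocks of size $O(r/\varepsilon^2)$ already give $\theta\le1+\varepsilon$. Such a certificate uses $m\,2^{O(r/\varepsilon^2)}$ vertex inequalities in place of $2^m$. The theorem rests on the following decomposition.

**Proposition 2 (Sparse decomposition).** *Let $q_j=\ell_j\ell_j'$ for $j\le m$, where the linear forms $\ell_j,\ell_j'$ span a space of dimension at most $r$. Let $Q$ be a quadratic form with $\sum_j|q_j|\le Q$. Then there are at most $m+r^2$ vectors $\lambda^k\in\mathbb R_+^m$, each with at most $b$ nonzero entries, and quadratic forms $Q_k$ such that*

$$\sum_k\lambda^k=\mathbf 1,\qquad \sum_j\lambda_j^k|q_j|\le Q_k\ \text{ for each }k, \tag{4}$$

*and $\sum_kQ_k\le\theta(r,b)\,Q$.*

*Proof idea.* By duality, it suffices to find one sparse weight vector that nearly preserves a given linear objective and the trace of its majorant. A random perturbation of $\sum_jq_j$ has a majorant of small trace with probability at least $e^{-r}$. Replacing $q_j$ by $|q_j|$ preserves variances and increases covariances, so by Slepian's inequality this probability does not decrease. Partial colouring then removes a fixed fraction of the terms at a time (App. B). □

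### 4.1 Choosing the blocks

The blocks in Theorem 1(i) come from an existence proof. For one hidden layer with $\gamma_{\rm vx}>0$, the following rule is explicit. Let $u_j$ be the columns of $W_1$ and $v_j^\top$ the rows of $W_0$.

**Algorithm 1 (Block selection).**

1. Let $A_j$ be the matrix of $2\rho_j\langle u_j,y\rangle\langle v_j,x\rangle$ on $\operatorname{span}(u_j)\oplus\operatorname{span}(v_j)\cong\mathbb R^r$. Minimize $\|\sum_jX_j\|$ subject to $X_j\succeq\pm A_j$.
2. Make $n_j=1+\lfloor m\operatorname{tr}X_j/\sum_i\operatorname{tr}X_i\rfloor$ copies of label $j$.
3. Place these at most $2m$ labels in a $b\times\lceil2m/b\rceil$ array, leaving spare cells empty. Shuffle the rows' entries uniformly, independently for each row. Return the columns as blocks.

**Proposition 3 (Explicit blocks).** *For $b\le m$, with probability at least $1/2$ the returned family satisfies*

$$\gamma(\mathcal C)\le\Big(1+O\big(\sqrt{r\log(2r)/b}\big)\Big)\gamma_{\rm vx}.$$

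## 5 The rate is optimal

**Theorem 4 (Lower bounds).** *The following hold for one-hidden-layer networks with slopes in $[0,1]$ and $\gamma_{\rm vx}>0$.*

*(i) There are absolute constants $c_0,d_0>0$ such that, whenever $d\ge d_0$ and $d\le b\le d^{4/3}$, some network with $d$ inputs and one output satisfies*

$$\gamma_b\ge\big(1+c_0\sqrt{d/b}\big)\gamma_{\rm vx}.$$

*(ii) For each $\varepsilon>0$ there is $\delta>0$ such that, for all large $d$, some network with $d$ inputs and $d$ outputs satisfies $\gamma_b\ge(\pi/2-\varepsilon)\gamma_{\rm vx}$ for all $b\le\delta d$.*

Consequently, for small $\varepsilon$ and $r$ large in terms of $\varepsilon$, the least block size that guarantees price $1+\varepsilon$ is $\Theta(r/\varepsilon^2)$. One-hidden-layer networks satisfy $\gamma_{\rm vx}(t)\le t\gamma_{\rm vx}$ for $t\ge1$ (App. B.3), so the same examples show that the widening in Theorem 1(ii) is needed.

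*Proof idea.* Different blocks may be tested against different input distributions with a common covariance. For random weights, the reference is close to the value of a Gaussian input. We construct, for each block, a distribution that exceeds the Gaussian value on all of its neurons (App. C.2). □

## 6 Partitions admit no such rate

**Theorem 5 (Barrier for disjoint blocks).** *For each $\varepsilon>0$ there are $d$ and $\delta>0$ such that the following hold for one-hidden-layer networks with $d$ inputs, $d$ outputs, slopes in $[0,1]$ and $\gamma_{\rm vx}>0$.*

*(i) Some network has a partition $\mathcal P$ into two equal blocks with $\gamma(\mathcal P)\ge(\pi/2-\varepsilon)\gamma_{\rm vx}$.*

*(ii) For arbitrarily large $m$, some network with $m$ neurons satisfies this inequality for every partition into blocks of size at most $\delta m$.*

No partition is worse than the diagonal level, so the worst-case price of two blocks is exactly $\pi/2$. On the networks in (ii), overlapping blocks of a size independent of $m$ achieve price $1+\varepsilon$.

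*Proof idea.* One group of neurons responds most strongly to coordinate vectors, and another to Hadamard vectors. An input that raises one response above the Gaussian value lowers the other. Splitting the second group into many weak copies prevents any partition from detecting this cancellation (App. C.3). □

## 7 Conclusion and limitations

**What this means in practice.** The useful block size is set by the interface dimension rather than by the number of neurons. Influential neurons should be shared among many blocks, as in Algorithm 1.

**Limitations and future work.** The constants are not optimized, and the results do not predict the benefit of blocks of size four on trained models. The lower rate is proved for $b\le d^{4/3}$ only. For recurrent systems, the guarantee is in terms of widened slopes, and the short list of blocks depends on $(P,g)$. We do not know whether the logarithm in Proposition 3 can be removed by an efficient rule. Static equilibrium certificates and the losses due to independent slopes or quadratic storage are not addressed.

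## REFERENCES

E. Akbas and S. Sra. A proof of the Matrix Spencer conjecture. arXiv:2608.28816, 2026.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

Anonymous. The price of diagonal multipliers in neural network certificates. Submitted to ICLR 2027, 2026.

A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 12(3), 2002.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

B.-D. Chen and S. Lall. Degree bounds for polynomial verification of the matrix cube problem. arXiv:math/0604573, 2006.

M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.

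L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38, 2010.

P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM J. Comput.*, 40, 2011.

L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 15, 2008.

A. Juditsky, G. Kotsalis, and A. Nemirovski. Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389, 2021.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

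V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 46, 2017.

C. W. Scherer. LPV control and full block multipliers. *Automatica*, 37(3), 2001.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41, 1962.

A. Sootla, Y. Zheng, and A. Papachristodoulou. Block factor-width-two matrices in semidefinite programming. arXiv:1903.04938, 2019.

J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

Z. Wang, G. Prakriya, and S. Jha. A quantitative geometric approach to neural-network smoothness. *NeurIPS*, 2022.

## A GUIDE TO THE PROOFS

Appendix B contains the upper bounds and Appendix C the lower bounds. They can be read independently.

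| result | proved in | uses |
|---|---|---|
| Proposition 2 | App. B.2 | Lemmas 6, 7 |
| Theorem 1, Proposition 3 | Apps. B.3, B.4 | Proposition 2, Lemma 8 |
| Theorem 4 | App. C.2 | Lemmas 9–11 |
| Theorem 5 | App. C.3 | Lemmas 9, 12, 13 |

**Standard tools.** Throughout, $\xi$ is a standard Gaussian scalar or vector, and the $\epsilon_i$ are independent uniform signs.

- **(T1)** Marginals of log-concave functions are log-concave. For convex $\mathcal K$, the Gaussian measure of $(\mathcal K-\mathcal K)/2$ is at least that of $\mathcal K$ (Prékopa, 1973).
- **(T2)** Adding an independent vector to a centred Gaussian vector cannot increase its probability of lying in a symmetric convex set (Anderson, 1955).
- **(T3)** If centred Gaussian vectors $X,Y$ have equal coordinate variances and $\mathbb EX_iX_l\le\mathbb EY_iY_l$, then $\mathbb P(X_i\le s_i\ \forall i)\le\mathbb P(Y_i\le s_i\ \forall i)$ (Slepian, 1962).
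- **(T4)** For closed $\mathcal K$, $\mathbb E\exp(\operatorname{dist}(\xi,\mathcal K)^2/4)\le1/\mathbb P(\xi\in\mathcal K)$ (Maurey, 1991).
- **(T5)** For independent random functions $f_i$, symmetrization and contraction give $\mathbb E\sup|\sum_i(|f_i|-\mathbb E|f_i|)|\le4\,\mathbb E\sup|\sum_i\epsilon_if_i|$ (Ledoux & Talagrand, 1991).
- **(T6)** Independent centred symmetric $r\times r$ matrices with $\|Y_i\|\le a$ and $\|\sum_i\mathbb EY_i^2\|\le v$ satisfy $\mathbb E\|\sum_iY_i\|=O(\sqrt{v\log2r}+a\log2r)$ (Tropp, 2015).
- **(T7)** For 1-Lipschitz $h$, $|\mathbb Eh(\sum_i\epsilon_iz_i)-\mathbb Eh(|z|\xi)|\le\|z\|_\infty$ (Goldstein, 2010).

We also use the Gaussian Poincaré inequality $\operatorname{Var}h(\xi)\le\mathbb E|\nabla h(\xi)|^2$. Finally, the norm of a standard Gaussian $d\times b$ matrix has mean at most $\sqrt d+\sqrt b$ and exceeds $\sqrt d+\sqrt b+s$ with probability at most $e^{-s^2/2}$.

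## B PROOFS OF THE UPPER BOUNDS

### B.1 Two Gaussian lemmas

**Lemma 6 (A majorant of small trace).** *Let $A_1,\dots,A_k$ be symmetric $r\times r$ matrices with $\|A_j\|_1\le a$, where $k\ge r$. There is $U\succeq0$ with $\operatorname{tr}U\le8a\sqrt{rk}$ such that*

$$\mathbb P\Big(\sum_{j\in J}\xi_jA_j\preceq U\Big)\ge e^{-r}\qquad\text{for every }J\subseteq\{1,\dots,k\}.$$

*Proof.* Assume $a>0$. Put $h=\sqrt{r/(2k)}$ and $D_j=\frac h{2a}(A_j\oplus-A_j)$. Then $\operatorname{tr}D_j=0$ and $\|D_j\|_1\le h$. On symmetric $2r\times2r$ matrices define

$$\varphi_0(V)=\det(V)\,\mathbf 1_{V\succ0},\qquad\varphi_j(V)=\mathbb E\,\varphi_{j-1}(V-\xi_jD_j).$$

*Step 1 (properties preserved by averaging).* The function $\varphi_0$ is log-concave, so every $\varphi_j$ is log-concave by (T1). If $X$ is a rank-one orthogonal projection, then $t\mapsto\varphi_0(V+tX)$ has the form $c(t-t_0)_+$ with $c\ge0$. Thus $t\mapsto\varphi_j(V+tX)$ is convex for every $j$.

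The function $\varphi_0(V)e^{-\operatorname{tr}V}$ is continuous, vanishes at infinity and has maximum $\mu_0=e^{-2r}$. Since the $D_j$ are traceless, $\varphi_j(V)e^{-\operatorname{tr}V}$ is an average of its translates. It therefore attains a positive maximum $\mu_j$.

*Step 2 (one averaging step).* Write $\varphi=\varphi_{j-1}$, and let $V$ attain $\mu_{j-1}$. The convex function $\varphi(V+tX)/\varphi(V)$ is at most $e^t$, with equality at zero. Its only subgradient at zero is therefore $1$, so it is at least $1+t$.

Let $D$ be traceless with $s=\|D\|_1<1$. By the spectral theorem, $D$ is a convex combination of matrices $\pm sX$ in which each sign has total weight $1/2$. Log-concavity gives

$$\varphi(V+D)\ge\sqrt{(1+s)(1-s)}\,\varphi(V)\ge(1-s^2)\varphi(V).$$

The bound $\varphi(V+D)\ge(1-s^2)\varphi(V)$ is trivial for $s\ge1$. Taking $D=-\xi_jD_j$ yields $\mu_j\ge(1-h^2)\mu_{j-1}$. Since $h^2\le1/2$, we obtain $\mu_k\ge e^{-2kh^2}\mu_0=e^{-3r}$.

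*Step 3 (probability and trace).* Let $V$ attain $\mu_k$, write $\operatorname{tr}V=2rs$, and put $\mathcal K=\{z:\sum_jz_jD_j\preceq V\}$. The arithmetic–geometric mean inequality gives $\varphi_k(V)\le s^{2r}\mathbb P(\xi\in\mathcal K)$. Hence

$$\mathbb P(\xi\in\mathcal K)\,(se^{1-s})^{2r}\ge e^{-r}.$$

Both factors are at most one. It follows that $\mathbb P(\xi\in\mathcal K)\ge e^{-r}$ and $s-1-\log s\le1/2$, which forces $s\le5/2$.

*Step 4 (symmetrize).* Let $V_1,V_2$ be the diagonal blocks of $V$, and put $U=(a/h)(V_1+V_2)$. Then $\operatorname{tr}U\le5ra/h\le8a\sqrt{rk}$. Every $z\in(\mathcal K-\mathcal K)/2$ satisfies

$$-U\preceq\sum_jz_jA_j\preceq U.$$

In particular $U\succeq0$. By (T1) this symmetric condition has Gaussian probability at least $e^{-r}$. By (T2), deleting summands cannot decrease that probability. □

**Lemma 7 (One-sided partial colouring).** *There is an absolute constant $c\in(0,1)$ with the following property. Let $k\ge1/c$, and let $\mathcal K\subseteq\mathbb R^k$ be closed and convex with $0\in\mathcal K$. Suppose every coordinate section of $\mathcal K$ has Gaussian measure at least $e^{-ck}$ in its coordinate subspace. Then some $z\in\mathcal K\cap[-1,\infty)^k$ has at least $ck$ coordinates equal to $-1$.*

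*Proof.* We have $\mathbb E(-1-\xi_1)_+^2>0.07$. By the law of large numbers, for large $k$ the squared distance from $\xi$ to $[-1,\infty)^k$ exceeds $k/20$ with probability greater than $1/2$.

For a set $I$ of coordinates, put $\mathcal K_I=\{z\in\mathcal K:z_I=0\}$. From (T4) and $\mathbb Ee^{\xi_1^2/4}=\sqrt2$,

$$\mathbb P\big(\operatorname{dist}(\xi,\mathcal K_I)^2>k/20\big)\le2^{|I|/2}e^{ck-k/80}.$$

The sum over $|I|<ck$ is at most $(\sqrt2e/c)^{ck}e^{ck-k/80}$. For small $c$ and $k\ge1/c$, this is less than $1/2$. Fix a point $\xi$ whose squared distance to $[-1,\infty)^k$ exceeds $k/20$ and whose squared distance to each such $\mathcal K_I$ is at most $k/20$.

Let $z$ be its nearest point in $\mathcal K\cap[-1,\infty)^k$, and let $I=\{i:z_i=-1\}$. By convexity, $z$ remains nearest when the inactive coordinate constraints are dropped. The enlarged set contains $\mathcal K_I$. Thus $\operatorname{dist}(\xi,\mathcal K_I)^2\ge|\xi-z|^2>k/20$, and so $|I|\ge ck$. □

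### B.2 Proof of Proposition 2

*Step 1 (duality).* Minimize $Q$ along the common kernel of the linear forms. The result is still a quadratic majorant, so we may work on $\mathbb R^r$, decreasing $r$ if necessary. Let $A_j$ be the matrix of $q_j$.

Call $(\lambda,R)$ *valid* if $\lambda\ge0$ and $\sum_j\lambda_j|q_j|\le R$. Call it *sparse* if, in addition, $\lambda$ has at most $b$ nonzero entries. The convex cone generated by the sparse pairs is closed, since it is a finite sum of closed subcones of the closed pointed cone $\mathbb R_+^m\times\{R\succeq0\}$. By Carathéodory's theorem, it suffices to show that this cone contains $(\mathbf 1,\theta Q)$.

Suppose it does not. Separation gives a vector $t$ and a symmetric matrix $\Sigma$ with

$$\langle t,\lambda\rangle\le\operatorname{tr}(\Sigma R)\ \text{ for all sparse pairs},\qquad\langle t,\mathbf 1\rangle>\theta\operatorname{tr}(\Sigma Q). \tag{5}$$

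The pairs $(0,R)$ show that $\Sigma\succeq0$. Adding a small multiple of $I$ to $\Sigma$ preserves (5), so after a change of basis we may assume $\Sigma=I$. Setting entries of $\lambda$ to zero preserves validity, so we may also replace $t$ by its positive part.

*Step 2 (the factor $\pi/2$).* If $q(x)=\langle u,x\rangle\langle v,x\rangle$, its matrix has trace norm $|u||v|$. With $s$ the cosine of the angle between $u$ and $v$,

$$\mathbb E|q(\xi)|=\tfrac2\pi|u||v|\big(\sqrt{1-s^2}+s\arcsin s\big)\ge\tfrac2\pi|u||v|.$$

Every valid pair therefore satisfies

$$\sum_j\lambda_j\|A_j\|_1\le\tfrac\pi2\operatorname{tr}R. \tag{6}$$

The $j$-th unit vector together with the matrix absolute value $|A_j|$ is a sparse pair. Hence $t_j\le\|A_j\|_1$, and $\langle t,\mathbf 1\rangle\le\frac\pi2\operatorname{tr}Q$. This contradicts (5) if $\theta=\pi/2$.

Otherwise $\theta=1+C_0\sqrt{r/b}$ and $b\ge C_0^2r$. We take $C_0=608/c$, with $c$ from Lemma 7.

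*Step 3 (shrink the support).* Let $(\lambda,R)$ be valid with support size $s>b$. By (6) and Markov's inequality, there is a set $J$ of $k\ge s/2$ support indices on which

$$\lambda_j\|A_j\|_1\le\frac{8\operatorname{tr}R}s,\qquad\tau_j:=t_j\lambda_j\le\frac{4\langle t,\lambda\rangle}s.$$

Lemma 6, applied to $(\lambda_jA_j)_{j\in J}$, gives $U\succeq0$ with $\operatorname{tr}U\le64\sqrt{r/s}\,\operatorname{tr}R$. Consider

$$\mathcal K=\Big\{z\in\mathbb R^J:\ \sum_{j\in J}z_j\lambda_j|q_j|\le U,\quad\langle\tau,z\rangle\ge-3\sqrt r\,|\tau|\Big\}.$$

This set is closed and convex and contains zero. For $J'\subseteq J$, compare the Gaussian processes

$$\sum_{j\in J'}\xi_j\lambda_jq_j(x)\qquad\text{and}\qquad\sum_{j\in J'}\xi_j\lambda_j|q_j(x)|.$$

Their variances agree, and the covariances of the second are at least those of the first. Apply (T3) on finite sets increasing to a dense set of points $x$. By Lemma 6, the second process stays below $x^\top Ux$ everywhere with probability at least $e^{-r}$.

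The linear constraint fails with probability at most $e^{-9r/2}$. Every coordinate section of $\mathcal K$ thus has measure at least $e^{-2r}$. Since $k\ge C_0^2r/2\ge2r/c$, Lemma 7 applies and gives a point $z$.

Put $\lambda_j'=(1+z_j)\lambda_j$ on $J$, keep the other weights, and put $R'=R+U$. This pair is valid and has support size at most $(1-c/2)s$. Using $|\tau|\le4\langle t,\lambda\rangle/\sqrt s$, we get

$$\langle t,\lambda'\rangle\ge\big(1-12\sqrt{r/s}\big)\langle t,\lambda\rangle,\qquad\operatorname{tr}R'\le\big(1+64\sqrt{r/s}\big)\operatorname{tr}R.$$

*Step 4 (iterate).* Start from $(\mathbf 1,Q)$ and repeat Step 3 until the pair is sparse. The support sizes $s_i>b$ decrease geometrically, so $\sum_i\sqrt{r/s_i}\le(4/c)\sqrt{r/b}$. Consequently

$$\prod_i\frac{1-12\sqrt{r/s_i}}{1+64\sqrt{r/s_i}}\ \ge\ 1-\frac{304}c\sqrt{\frac rb}\ \ge\ \frac1\theta.$$

The second inequality in (5) now implies that the final sparse pair has $\langle t,\lambda\rangle>\operatorname{tr}R$. This contradicts the first. □

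### B.3 Proof of Theorem 1

Use the coordinates $\zeta=(\Delta x,\Delta w)$ and $e=\Delta f-K_0\Delta\sigma$, and write $\sigma(\zeta)=C^\top\Delta x$. For a suitable matrix $M$,

$$\mathcal F=|M\zeta+Ge|^2-\zeta^\top R\zeta,\qquad G=[P^{1/2}B;D_y],\quad R=\operatorname{diag}(P,gI).$$

A form in $(e_S,\sigma_S)$ is admissible exactly when it is concave in $e_S$ and nonnegative on the cone $|e_j|\le\rho_j|\sigma_j|$, $j\in S$. With an auxiliary vector $y$, put

$$q_j(y,\zeta)=2\rho_j(G^\top y)_j\,\sigma_j(\zeta),\qquad Q_{\mathcal F}(y,\zeta)=|y|^2+\zeta^\top R\zeta-2y^\top M\zeta.$$

Completing the square gives

$$Q_{\mathcal F}-2y^\top Ge=|y-M\zeta-Ge|^2-\mathcal F. \tag{7}$$

**Lemma 8 (From decompositions to multipliers).** *If nonnegative vectors $\lambda^k$ and forms $Q_k$ satisfy (4) and $\sum_kQ_k\prec Q_{\mathcal F}$, then $\mathcal F+\sum_k\Pi_k\le0$ for admissible forms $\Pi_k$ on the supports of the $\lambda^k$.*

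*Proof.* Add a small positive definite form to each $Q_k$, keeping $\sum_kQ_k\le Q_{\mathcal F}$. For $S=\operatorname{supp}\lambda^k$ and $\nu>0$, define

$$\Phi_k(y,\zeta,e_S,\sigma_S)=Q_k(y,\zeta)-2\sum_{j\in S}\lambda_j^k(G^\top y)_je_j+\nu|\sigma_S-\sigma_S(\zeta)|^2.$$

Consider the closed cone given by $|e_j|\le\rho_j|\sigma_j|$, with $(y,\zeta)$ free. At its nonzero points with $\sigma_S=\sigma_S(\zeta)$ we have $(y,\zeta)\ne0$, so $\Phi_k>0$ by (4) and the added slack. Compactness of the unit sphere shows that, for large $\nu$, $\Phi_k$ is positive at all nonzero points of the cone.

In particular, $\Phi_k(y,\zeta,0,0)$ is positive definite. Thus $\Pi_k=\min_{y,\zeta}\Phi_k$ is a quadratic form, nonnegative when $|e_j|\le\rho_j|\sigma_j|$. It is concave in $e_S$ because it is a minimum of affine functions of $e_S$.

For $\sigma=\sigma(\zeta)$ and every $y$, summation gives $\sum_k\Pi_k\le Q_{\mathcal F}-2y^\top Ge$. Choose $y=M\zeta+Ge$ and use (7). □

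*Proof of Theorem 1. (i).* Given $(y,\zeta)\ne0$, choose signs in $e_j=\pm\theta\rho_j\sigma_j(\zeta)$ so that $2y^\top Ge=\theta\sum_j|q_j|$. This choice corresponds to a vertex of $\mathfrak B_\theta$. The right side of (7) is then positive: $\mathcal F<0$ if $\zeta\ne0$, and otherwise it equals $|y|^2$. By compactness and homogeneity, there is $\delta>0$ with

$$\theta\sum_j|q_j|\le Q_{\mathcal F}-\delta I.$$

The linear factors of the $q_j$ span a space of dimension at most $r$. Apply Proposition 2 with $Q=(Q_{\mathcal F}-\delta I)/\theta$, followed by Lemma 8. If $b\ge m$, take $\theta=1$ and the single vector $\lambda^1=\mathbf 1$.

*(ii).* We use the strict feasibility argument of Anonymous (2026, Lemma 11). By a Schur complement, $(sP_s,g_1)$ is strictly feasible on $\mathfrak B_\theta$ when first $s$ and then $g_1$ are large. Mixing it with any feasible pair gives strictly feasible pairs with $g$ arbitrarily close to $\gamma_{\rm vx}(\theta)^2$. Apply (i).

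*(iii).* Here $A_K=0$, so (ii) applies. For $t\ge1$ and $K_0\pm D\in\mathfrak B_1$,

$$K_0+tD=\tfrac{t+1}2(K_0+D)-\tfrac{t-1}2(K_0-D).$$

The triangle inequality gives $\gamma_{\rm vx}(t)\le t\gamma_{\rm vx}$. □

### B.4 Proof of Proposition 3

The blocks cover all neurons, so the bound $\pi/2$ handles $b<r\log2r$. Assume $b\ge r\log2r$.

*Step 1 (the copies are small).* Write $\gamma=\gamma_{\rm vx}$ and $z=(y,x)$, and let $q_j$ be the form with matrix $A_j$. The definition of $\gamma$ gives

$$\sum_j|q_j(z)|\le Q(z):=\gamma|z|^2-2y^\top W_1K_0W_0x.$$

Averaging over $\pm y$ gives $\sum_j|q_j|\le\gamma|z|^2$. Proposition 2 with singleton blocks then shows that the SDP in Algorithm 1 has $\sum_jX_j\preceq2\gamma I$.

Assign to each copy of $j$ the matrix $A_j/n_j$. Its majorant $X_j/n_j$ has trace at most $a=2\gamma r/m$. Also, $\pm A\preceq X$ implies $A^2\preceq\|X\|X$, because $A=X^{1/2}DX^{1/2}$ with $\|D\|\le1$.

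*Step 2 (one column).* Put $N=\lceil2m/b\rceil$. Let $\lambda_j^k$ be the fraction of the copies of $j$ in column $k$, and set

$$\delta_k=\sup_{|z|=1}\Big|\sum_j(\lambda_j^k-1/N)\,|q_j(z)|\Big|.$$

The matrices in one column are independent and have norm at most $a$. Their expected squares sum to at most $(2\gamma a/N)I$. Since $aN\le6\gamma r/b$, (T5) and (T6) give

$$\mathbb E\sum_k\delta_k=O\big(\sqrt{\gamma aN\log2r}+aN\log2r\big)=O\big(\gamma\sqrt{r\log(2r)/b}\big).$$

*Step 3 (the certificate).* The forms $Q_k=Q/N+\delta_kI$ satisfy (4). For $\gamma'>\gamma+\sum_k\delta_k$, their sum is strictly below $\gamma'|z|^2-2y^\top W_1K_0W_0x$. After rescaling $y$ by $\sqrt{\gamma'}$, this is the hypothesis of Lemma 8 for $\mathcal F=|W_1\Delta f|^2/\gamma'-\gamma'|x|^2$, with $\zeta=x$. Hence $\gamma(\mathcal C)\le\gamma+\sum_k\delta_k$. Markov's inequality finishes the proof. □

## C PROOFS OF THE LOWER BOUNDS

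### C.1 Paired networks and moment witnesses

Given vectors $u_j\in\mathbb R^p$ and $v_j\in\mathbb R^d$, the *paired network* has two neurons for each index $j$. Both have input weight $v_j$ and slopes in $[0,1]$. Their output weights are $u_j$ and $-u_j$. The difference of their slopes ranges over $[-1,1]$, so

$$\gamma_{\rm vx}=\max_{|x|=|y|=1}\sum_j|\langle u_j,y\rangle\langle v_j,x\rangle|. \tag{8}$$

For a block $S$, let $\bar S$ be the set of indices with a neuron in $S$. Then $|\bar S|\le|S|$.

**Lemma 9 (Moment witness).** *Let $Z\succeq0$. Suppose that for each $S\in\mathcal C$ there is a random pair $(x,e)\in\mathbb R^d\times\mathbb R^{\bar S}$ with*

$$\mathbb Exx^\top=I,\qquad|e_j|\le|\langle v_j,x\rangle|,\qquad\mathbb Eee^\top\succeq Z_{\bar S\bar S}.$$

*Then $d\,\gamma(\mathcal C)^2\ge\sum_{i,j}Z_{ij}\langle u_i,u_j\rangle$.*

*Proof.* In a certificate (3), put $\Delta x=x$ and give the neurons of index $j$ the increments $(\langle v_j,x\rangle\pm e_j)/2$. Then $W_1\Delta f=\sum_je_ju_j$.

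Averaging over $\pm e$ turns $\Pi_S$ into $x^\top Y_Sx-e^\top N_Se$, where $N_S\succeq0$ is supported on $\bar S$. This form is nonnegative when $|e_j|\le|\langle v_j,x\rangle|$ on $\bar S$. Taking expectations gives $\operatorname{tr}Y_S\ge\operatorname{tr}(N_SZ)$.

Inequality (3) gives $\sum_SY_S\preceq gI$ and $\sum_SN_S\succeq(\langle u_i,u_j\rangle)_{i,j}$. Summing the trace inequalities proves the claim. □

### C.2 Proof of Theorem 4

**Lemma 10 (Random weights).** *Let $d$ be large, $d\le M\le d^2$, $1\le b\le M$ and $\eta=\sqrt{(\log d)/d}$. There are unit vectors $u_j,v_j\in\mathbb R^d$, $j\le M$, such that for all unit $x,y$, all $i\ne j$ and all $|S|\le b$:*

*(a) $|\langle v_i,v_j\rangle|=O(\eta)$;*

*(b) $\|\sum_{j\in S}v_jv_j^\top\|^{1/2}\le1+O\big(\eta+\sqrt{(b/d)\log(eM/b)}\big)$, and likewise for the $u_j$;*

*(c) $\sum_j|\langle v_j,x\rangle|\le\frac M{\sqrt d}\big(\sqrt{2/\pi}+O(\eta+\sqrt{d/M})\big)$;*

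*(d) $\sum_j|\langle u_j,y\rangle\langle v_j,x\rangle|\le\frac Md\big(2/\pi+O(\eta+\sqrt{d/M})\big)$.*

*Proof.* Normalize independent standard Gaussian vectors $z_j,z_j'$ to obtain $v_j,u_j$. Gaussian tails and a union bound give (a), and lengths $\sqrt d(1+O(\eta))$, with probability tending to one. The Gaussian matrix bound with $s=4\sqrt{b\log(eM/b)}$, summed over at most $(eM/b)^b$ subsets, gives (b) with further failure probability at most $2e^{-7}$.

By (T5), the expected uniform deviations of the unnormalized sums in (c) and (d) from their means are at most

$$4\,\mathbb E\Big|\sum_jz_j\Big|\le4\sqrt{Md}\qquad\text{and}\qquad4\,\mathbb E\Big\|\sum_jz_j'z_j^\top\Big\|\le16\sqrt{Md}.$$

For the second bound, condition on the $z_j'$. The matrix is then distributed as $(\sum_jz_j'z_j'^\top)^{1/2}$ times a standard Gaussian $d\times d$ matrix. Markov's inequality gives (c) and (d) with further failure probability at most $1/10$ each. □

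**Lemma 11 (Exceeding the Gaussian value).** *There are absolute constants $\delta_0,c_1>0$ with the following property. Suppose $\Lambda\ge1$ and unit vectors $v_j$ satisfy $\sum_jv_jv_j^\top\preceq\Lambda I$ and $|\langle v_i,v_j\rangle|\le\delta_0/\Lambda$ for $i\ne j$. Then some random vector $x$ has $\mathbb Exx^\top=I$ and*

$$\mathbb E|\langle v_j,x\rangle|\ge\sqrt{2/\pi}+c_1/\sqrt\Lambda\qquad\text{for every }j.$$

*Proof.* Take $\delta_0\le1/2$, to be decreased at the end. Write $\tau=\delta_0/\sqrt\Lambda$ and $s_{ij}=\langle v_i,v_j\rangle$. Then $\sum_is_{ij}^2\le\Lambda$ and $\sum_{i\ne j}s_{ij}^4\le\tau^2$.

*Step 1 (a test function).* Let $p_\nu$ be the density of $N(0,\nu)$. The even functions $1$, $s^2$ and $p_2(s)$ are linearly independent. Hence there is a smooth, even, compactly supported $\psi$ with $|\psi|,|\psi'|\le1$ and

$$\mathbb E\psi(\xi)=\mathbb E\xi^2\psi(\xi)=0,\qquad c_2:=\mathbb E\psi(\xi)p_2(\xi)>0.$$

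Now let $\xi$ be a Gaussian vector, and put $\psi_j=\psi(\langle v_j,\xi\rangle)$. The Hermite expansion of $\psi$ has no terms of degree below four, so $|\mathbb E\psi_i\psi_j|\le s_{ij}^4$. Bounding the row sums of this covariance matrix gives

$$\mathbb E\Big(\sum_ja_j\psi_j\Big)^2\le2\sum_ja_j^2\qquad\text{for all real }a_j. \tag{9}$$

*Step 2 (the distribution).* Put $T=\tau\sum_j\psi_jv_jv_j^\top$. Then $\mathbb ET=0$. Applying (9) to each coordinate of $Tz$, for fixed $z$, shows that $\mathbb ET^2\preceq2\tau^2\Lambda I\preceq I/2$.

Conditionally on $\xi$, let $Y$ be centred Gaussian with covariance $(I+T)^2+I-\mathbb ET^2$. Set $x=(\xi+Y)/\sqrt3$. Then $\mathbb Exx^\top=I$.

*Step 3 (conditional variances).* Fix $j$. The conditional variance of $\langle v_j,Y\rangle$ is at least $1/2$ and equals $2+2\tau\psi_j+R_1+R_2$, where

$$R_1=2\tau\sum_{i\ne j}s_{ij}^2\psi_i,\qquad R_2=|Tv_j|^2-\mathbb E|Tv_j|^2.$$

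By (9), $\mathbb ER_1^2\le8\tau^4$. The gradient of $R_2$ with respect to $\xi$ is

$$2\tau\sum_i\psi'(\langle v_i,\xi\rangle)\,s_{ij}\langle v_i,Tv_j\rangle\,v_i.$$

The Poincaré inequality and (9) therefore give

$$\mathbb ER_2^2\le4\tau^2\Lambda\sum_is_{ij}^2\,\mathbb E\langle v_i,Tv_j\rangle^2\le8\tau^4\Lambda\sum_{i,l}s_{ij}^2s_{il}^2s_{lj}^2.$$

In the double sum, the terms with $i=j$ contribute at most $2$. For $i\ne j$, separating $l=i$ gives $\sum_ls_{il}^2s_{lj}^2\le2\delta_0^2/\Lambda$, so these terms also contribute at most $2$. Thus $\mathbb ER_2^2\le32\delta_0^2\tau^2$. Since $\tau\le\delta_0$, the $L^2$ norm of $R_1+R_2$ is at most $9\delta_0\tau$.

*Step 4 (first-order gain).* Let $h(s,\nu)$ be the mean absolute value of an $N(s,\nu)$ variable. The heat equation gives $\partial_\nu h=p_\nu(s)$, and $\partial_\nu^2h$ is uniformly bounded for $\nu\ge1/2$. Taylor expansion at $\nu=2$, with $p_2\le1$, yields

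$$\sqrt3\,\mathbb E|\langle v_j,x\rangle|\ge\sqrt{6/\pi}+2c_2\tau-9\delta_0\tau-O(\tau^2).$$

For small $\delta_0$, the right side is at least $\sqrt{6/\pi}+c_2\tau$. □

*Proof of Theorem 4(i).* Take $M=Lb$, where $L$ is a large integer constant. Form the paired network with the $v_j$ of Lemma 10 and scalar output weights $u_j=1$.

By (b), every set of at most $b$ indices satisfies the first hypothesis of Lemma 11 with $\Lambda$ an absolute multiple of $(b/d)\log(eL)$. Since $\Lambda=O_L(d^{1/3})$, (a) gives the second hypothesis for large $d$.

Put $t=\sqrt{2/\pi}+c_1/\sqrt\Lambda$. For each block, take $x$ from Lemma 11 and set

$$e_j=\frac{t\,|\langle v_j,x\rangle|}{\mathbb E|\langle v_j,x\rangle|}.$$

Then $|e_j|\le|\langle v_j,x\rangle|$ and $\mathbb Eee^\top\succeq t^2\mathbf 1\mathbf 1^\top$. Lemma 9 gives $\gamma_b\ge tM/\sqrt d$. By (8) and (c),

$$\frac{\gamma_b}{\gamma_{\rm vx}}\ge\frac{\sqrt{2/\pi}+\Omega\big(\sqrt{d/(b\log(eL))}\big)}{\sqrt{2/\pi}+O\big(\eta+\sqrt{d/(bL)}\big)},$$

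with absolute implied constants. In the stated range, $\eta=o(\sqrt{d/b})$. Choose $L$ large and then $d_0$ large. □

*Proof of Theorem 4(ii).* Take $M=Ld$ and $b=\lfloor\delta d\rfloor$, and use both families of Lemma 10. Put

$$\Lambda=\max_{|S|\le b}\Big\|\sum_{j\in S}u_ju_j^\top\Big\|,\qquad Z_{ij}=\langle u_i,u_j\rangle/\Lambda.$$

For each block, let $x$ be standard Gaussian and $e_j=\epsilon_j\langle v_j,x\rangle$. Then $\mathbb Eee^\top=I\succeq Z_{\bar S\bar S}$. Lemma 9 gives

$$d\gamma_b^2\ge\frac1\Lambda\operatorname{tr}\Big[\Big(\sum_ju_ju_j^\top\Big)^2\Big]\ge\frac{M^2}{d\Lambda}.$$

By (8) and (d), $\gamma_{\rm vx}/\gamma_b\le\sqrt\Lambda\,\big(2/\pi+O(\eta+L^{-1/2})\big)$. Choose $L$ large, then $\delta$ small, then $d$ large. By (b), $\Lambda$ is then arbitrarily close to one. Smaller block sizes follow by monotonicity. □

### C.3 Proof of Theorem 5

**Lemma 12 (Concentrated and spread coefficients).** *For real vectors $z=p+q$,*

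$$\mathbb E\Big|\sum_i\epsilon_iz_i\Big|\le\sqrt{\tfrac2\pi\big(|z|^2+|p|^2\big)}+2\sqrt{|z|\,\|q\|_\infty}.$$

*Proof. Step 1 (Gaussian smoothing).* If $Y$ is independent of $\xi$, $\mathbb EY^2=a^2$ and $a,s\ge0$, then

$$\big(\mathbb E|Y+s\xi|\big)^2\le\tfrac2\pi(s^2+2a^2). \tag{10}$$

For $a\ge2s$, this follows from $s^2+a^2\le\frac54a^2\le\frac4\pi a^2$. For $a<2s$, the even function $y\mapsto\mathbb E|y+s\xi|$ has second derivative at most $\sqrt{2/\pi}/s$. Thus $\mathbb E|Y+s\xi|\le\sqrt{2/\pi}\,(s+a^2/(2s))$, and squaring gives (10).

*Step 2 (truncate).* Put $t=\sqrt{|z|\|q\|_\infty}$ and $J=\{i:|z_i|>t\}$. If $t>0$, then $|q_i|\le\|q\|_\infty|z_i|/t$ on $J$, so $|z_J|\le|p|+t$. This last inequality also holds when $t=0$.

By (T7), replacing the sum outside $J$ with a Gaussian of equal variance changes the expectation by at most $t$. Apply (10) with $a=|z_J|$ and $s^2=|z|^2-a^2$. □

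**Lemma 13 (Two incompatible responses).** *Let $d=2^{3k}$, and let $H$ be the symmetric orthogonal Walsh–Hadamard matrix of order $d$. There is a random $a\in\{\pm1\}^d$, uniform on a finite list, such that $F(x)=\mathbb E|\langle a,x\rangle|$ satisfies*

$$\sup_{|x|=1}\big(F(x)^2+F(Hx)^2\big)\le\frac4\pi+o(1)\qquad(k\to\infty).$$

*Proof.* Index coordinates by $\omega\in\mathbb F_2^{3k}$. Independently and uniformly choose $\chi\in\mathbb F_2^{3k}$, a linear map $L:\mathbb F_2^{3k}\to\mathbb F_2^k$, and signs $(\epsilon_i)_{i\in\mathbb F_2^k}$. Define

$$a_\omega=(-1)^{\chi\cdot\omega}\epsilon_{L\omega},\qquad(\mathsf Bv)_i=\sum_{L\omega=i}(-1)^{\chi\cdot\omega}v_\omega.$$

Then $\langle a,v\rangle=\sum_i\epsilon_i(\mathsf Bv)_i$. Averaging over $\chi$ gives $\mathbb E\langle a,v\rangle^2=\mathbb E|\mathsf Bv|^2=|v|^2$.

*Step 1 (split the input).* Put $\eta=d^{-1/4}$. For a unit vector $v$, let $v^\sharp$ keep only the entries of modulus greater than $\eta$. There are at most $\sqrt d$ of them, so $\|Hv^\sharp\|_\infty\le\eta$.

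For a unit vector $x$, put $x'=H(Hx)^\sharp$ and write $x=x'+x^\sharp+h$. Then

$$|h|\le2,\qquad\|h\|_\infty\le2\eta,\qquad\|Hh\|_\infty\le2\eta.$$

Set $\alpha=|x^\sharp|$ and $\beta=|(Hx)^\sharp|$. Note that $|x-x'|^2=1-\beta^2$.

*Step 2 (large Hadamard coefficients are missed).* The vector $Ha$ is supported on the random coset $\chi+\operatorname{im}L^\top$, which has at most $2^k$ points. This coset meets the support of $(Hx)^\sharp$ with probability at most $2^k/\sqrt d=2^{-k/2}$. By Cauchy–Schwarz, $F(x')\le2^{-k/4}$.

*Step 3 (the remainder stays spread).* Expand $\mathbb E\sum_i(\mathsf Bh)_i^4$. Averaging over $\chi$ leaves only the quadruples with $\omega_1+\dots+\omega_4=0$. Such a quadruple has a common image under $L$ with probability $1$ if its entries are equal, $2^{-k}$ if they form two distinct pairs, and $2^{-2k}$ if they are all distinct.

In the first two cases, the product of the entries of $h$ is nonnegative. The sum of the products over all these quadruples is $d\sum_\omega(Hh)_\omega^4$. Therefore

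$$\mathbb E\sum_i(\mathsf Bh)_i^4\le\sum_\omega h_\omega^4+3\cdot2^{-k}|h|^4+2^{-2k}d\sum_\omega(Hh)_\omega^4=O(2^{-k/2}).$$

*Step 4 (combine).* Condition on $(\chi,L)$ and apply Lemma 12 with $p=\mathsf Bx^\sharp$ and $q=\mathsf Bh$. Jensen's inequality, Cauchy–Schwarz and Steps 2–3 give, uniformly in $x$,

$$F(x)^2\le\tfrac2\pi(1-\beta^2+\alpha^2)+o(1).$$

Replacing $x$ by $Hx$ exchanges $\alpha$ and $\beta$. Adding the two inequalities proves the lemma. □

*Proof of Theorem 5. Step 1 (the network).* Let $a_1,\dots,a_N$ be the list from Lemma 13, and let $\nu\ge1$ be an integer. Form a paired network with $u_j=p_j\hat u_j$ and two types of indices. For each $(i,l)\in\{1,\dots,N\}^2$, include:

- one index of type I, with $\hat u_j=a_i$, $v_j=a_l$ and $p_j=1/(2N^2)$;
- $\nu$ indices of type II, with $\hat u_j=Ha_i$, $v_j=Ha_l$ and $p_j=1/(2N^2\nu)$.

Then $\sum_jp_j=1$ and $m=2N^2(1+\nu)$. By (8), Cauchy–Schwarz and Lemma 13,

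$$\gamma_{\rm vx}=\max_{|x|=|y|=1}\tfrac12\big(F(y)F(x)+F(Hy)F(Hx)\big)\le\tfrac2\pi+o(1).$$

This value does not depend on $\nu$.

*Step 2 (a witness for any partition).* Fix a partition $\mathcal P$. Discard every type II index that has a neuron in the same block as a type I neuron. Let $p_*$ be the total weight discarded. Put $Z_{ij}=\langle\hat u_i,\hat u_j\rangle$ if both indices are retained, and $Z_{ij}=0$ otherwise.

Let $x_0$ be $\sqrt d$ times a uniformly random coordinate vector. Use $x=x_0$ for blocks that contain a type I neuron, and $x=Hx_0$ for the others. Put $e_j=\langle\hat u_j,x\rangle$ for retained indices and $e_j=0$ for discarded ones.

In either case $\mathbb Exx^\top=I$ and $\mathbb Eee^\top=Z_{\bar S\bar S}$. For retained indices of the block, $|e_j|=\sqrt d=|\langle v_j,x\rangle|$. Since $|\hat u_j|^2=d$, Lemma 9 gives

$$d\,\gamma(\mathcal P)^2\ge\operatorname{tr}\Big[\Big(\sum_{j\text{ retained}}p_j\hat u_j\hat u_j^\top\Big)^2\Big]\ge d(1-p_*)^2.$$

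Thus $\gamma(\mathcal P)\ge1-p_*$.

*Step 3 (choose the parameters).* Fix $k$ so large that $1/\gamma_{\rm vx}>\pi/2-\varepsilon$. This fixes $d$ and $N$.

For (i), take $\nu=1$ and let the two types be the two blocks. Then $p_*=0$.

For (ii), at most $2N^2$ blocks contain a type I neuron. If every block has at most $\delta m$ neurons, then

$$p_*\le\frac{2N^2\,\delta m}{2N^2\nu}\le4N^2\delta.$$

A sufficiently small $\delta$ therefore works for every $\nu$, and $m\to\infty$ as $\nu\to\infty$. □
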